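# Hypergraph embeddings of arbitrary dimension: unbiased compression, minimax rates, and computational limits

Claude

*Autonomous unpublished manuscript*

**Abstract.** Existing error bounds for hypergraph embedding models grow linearly in the embedding dimension $r$, and are believed to be optimal up to a logarithm. We show that this growth stops. Consider the logistic embedding model for nonuniform directed hypergraphs, with a fixed maximal hyperedge size $m$, a fixed bound on the Euclidean norms of the embeddings, and expected degrees of order $d$. For every dimension and every sparsity level, the minimax mean squared error of the interaction tensor is of exact order
$$\min\{r/d,\ d^{-1+1/m},\ 1\}.$$
The norm-constrained maximum likelihood estimator attains it, and is therefore consistent whenever $d\to\infty$, however large $r$ is. The proof writes every embedding tensor as the mean of a random low-dimensional one with bounded embeddings and small variance. It also improves the exponent for max-quasinorm tensor completion, with fixed radius and bounded responses, from $1/2$ to the optimal $1-1/m$. For polynomial estimators of degree $D\le n$ on $n$ nodes, we prove a lower bound of the same form, with $d$ replaced by $d(D/n)^{m/2-1}$. For even $m$, a convex program attains the rate at $D=1$ in polynomial time.

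## 1 Introduction

Many relations involve groups of units. A citation links one team of authors to another, and a reaction turns several compounds into several others. Embedding models describe such data by giving each node a latent vector and scoring each hyperedge by a multilinear function of the vectors of its nodes. Zhen and Wang (2023) developed this approach for undirected hypergraphs. Zhu, Wang and Ren (2026) extended it to nonuniform directed hypergraphs, with separate tail and head embeddings. Their guarantees for community detection rest on an error bound for the interaction tensor.

That bound depends on the embedding dimension $r$, which is unknown in practice and may diverge. Let $n$ be the number of nodes, $m$ the maximal hyperedge size, and $d$ the order of the expected degrees. Zhu et al. (2026) bound the mean squared error by a multiple of $r\log n/d$. They prove a minimax lower bound of order $r/d$ when $d\gtrsim r^{\max\{2m-3,m\}}$ and $n\gtrsim r$. With two tails and two heads, the first condition reads $d\gtrsim r^5$. The optimal error for larger $r$ has remained unknown, and the upper bound is empty once $r\log n$ exceeds $d$. Other minimax results for binary tensors are also stated under a rank constraint (Wang and Li, 2020; Zhou and Zhu, 2026).

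A second literature controls the norms of the factors and leaves their dimension free. For matrices this gives the max norm (Srebro and Shraibman, 2005). Its optimal rate is $d^{-1/2}$, where $d$ now counts observations per index (Cai and Zhou, 2013). Ghadermarzy, Plan and Yilmaz (2019) introduced the tensor analogue, the max-quasinorm, and proved the same upper bound at every order. Harris and Zhu (2021) studied it under deterministic sampling. These analyses enclose the parameter space in a convex hull of rank-one sign tensors. We find that this step loses a power of $d$ as soon as $m\ge3$.

We determine the dependence on the dimension completely, and make four contributions. First, we prove that an embedding tensor of any dimension is the mean of a random embedding tensor of dimension $k+1$, with comparable norms and with average entrywise variance $O(k^{1-m})$. Second, we find the minimax rate for all $r$ and all sparsity levels, with no logarithmic factor, and show that maximum likelihood attains it. The model behaves as though its dimension were $\min\{r,d^{1/m}\}$. Third, we derive adaptation to an unknown dimension, dimension-free estimation of the numbers of balanced and separated communities, and the optimal rate for max-quasinorm tensor completion. Fourth, we bound the error of all polynomial estimators of degree $D\le n$ from below, and give a polynomial-time estimator that matches the low-degree end of this bound when $m$ is even. Throughout, the hyperedge sizes and the bound on the embeddings are fixed.

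## 2 Methodology

### 2.1 Embedding model and tensor representation

We use the model of Zhu et al. (2026). Fix $p,q\ge1$ and put $m=p+q$. A candidate hyperedge $\omega$ is a pair of disjoint nonempty subsets of $[n]$: a tail with at most $p$ nodes and a head with at most $q$ nodes. Sorting each side and padding it with a null index $0$ identifies $\omega$ with a tuple $(i_1,\dots,i_p;j_1,\dots,j_q)\in V^m$, where $V=\{0,1,\dots,n\}$. Let $\Omega$ be the set of these tuples, and let $\phi=|\Omega|\asymp n^m$.

Node $i$ has a tail embedding $\beta_i\in\mathbb R^r$ and a head embedding $\zeta_i\in\mathbb R^r$, and $\beta_0=\zeta_0=r^{-1/2}\mathbf 1_r$. The indicators $a_\omega$ are independent Bernoulli variables with means
$$
\varrho_\omega=s\,\sigma(\theta_\omega),\qquad
\theta_\omega=\sum_{l=1}^r\beta_{i_1l}\cdots\beta_{i_pl}\,\zeta_{j_1l}\cdots\zeta_{j_ql},
$$
where $\sigma(x)=1/(1+e^{-x})$ and $s\in(0,1]$ is the sparsity factor. For a fixed $c_0\ge1$, the parameter space $\Omega_\Theta(r)$ consists of the tensors $\Theta$ whose embeddings all have Euclidean norm at most $c_0$. Their entries are bounded by $M=c_0^m$. We treat $s$ and $c_0$ as known, and let $r$ and $s$ depend on $n$ in any way. The true tensor is $\Theta^*$, and the loss is
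$$
\mathcal L(\Theta,\Theta^*)=\phi^{-1}\|\Theta-\Theta^*\|_\Omega^2,\qquad \|f\|_\Omega^2=\sum_{\omega\in\Omega}f_\omega^2 .
$$
The expected degrees are of order $d=sn^{m-1}$. Define
$$
R(r,x)=\min\{r/x,\ x^{-1+1/m},\ 1\},\qquad \kappa(r)=\min\{r,d^{1/m}\},
$$
so that $R(r,d)=\kappa(r)/d$ when $d\ge1$.

We also need a class without symmetry. Let $\mathcal E_r(c)$ consist of the tensors on $V^m$ with entries $\sum_{l\le r}x^1_{i_1l}\cdots x^m_{i_ml}$, where every row $x^a_i\in\mathbb R^r$ has norm at most $c$. Then $\Omega_\Theta(r)\subset\mathcal E_r(c_0)$. The union $\mathcal E_\infty(c)$ over all $r$ is, up to closure, the max-quasinorm ball of radius $c^m$.

### 2.2 Unbiased compression

The Frobenius norms of the rank-one terms of $\Theta\in\mathcal E_r(c)$ lie in an $\ell_{2/m}$ ball. This link between quadratic constraints on factors and sparsity was noted by Bazerque, Mateos and Giannakis (2013). By analogy with regression over such balls (Raskutti, Wainwright and Yu, 2011), it suggests the exponent $1-1/m$.

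The usual route to such a rate is Maurey's method (Pisier, 1981), which samples a few terms and scales them up. Scaling destroys the bound on the entries, and our analysis of sparse hypergraphs needs that bound. We therefore merge the small terms into groups, and round each group to one term while preserving the norm of every row up to a constant.

**Proposition 1.** *There is a constant $\Gamma\ge1$, depending only on $m$, with the following property. For every $\Theta\in\mathcal E_\infty(c)$ and every integer $k\ge1$, there is a finitely valued random tensor $\widetilde\Theta\in\mathcal E_{k+1}(\Gamma^{1/m}c)$ such that*
$$
\mathbb E\widetilde\Theta=\Theta,\qquad
\mathbb E\|\widetilde\Theta-\Theta\|_F^2\le \Gamma^2c^{2m}(n+1)^m(2/k)^{m-1}.
$$

The rounding uses the multilinear Grothendieck inequality of Tonge (1978) and Blei (1979). Harris and Zhu (2021) applied that inequality to the whole tensor. Applying it to each group separately, with the row norms of the group as weights, gives the factor $k^{1-m}$. The compression is used only in the analysis.

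### 2.3 Estimators

The log-likelihood is
$$\Lambda(\Theta)=\sum_{\omega\in\Omega}\{a_\omega\log\varrho_\omega+(1-a_\omega)\log(1-\varrho_\omega)\}.$$
The *maximum likelihood estimator* is any global maximizer of $\Lambda$ over $\Omega_\Theta(r)$. When $r$ is unknown, the *adaptive estimator* maximizes $\Lambda(\Theta)-C_1n\kappa(r')$ over $r'\le\bar r$ and $\Theta\in\Omega_\Theta(r')$. Here $\bar r\ge r$ is arbitrary and $C_1$ is a sufficiently large constant.

Both problems are nonconvex, so we also define a *convex estimator*. Color the nodes independently and uniformly with $m$ colors. Let $V_a$ contain the nodes of color $a$, together with the null index if $a\notin\{1,p+1\}$. The elements of the box $V_1\times\dots\times V_m$ represent distinct candidate hyperedges. Arrange the box as a matrix whose rows are indexed by the first $h=\lfloor m/2\rfloor$ coordinates, as in Mu et al. (2014). With $N=(n+1)^{m-h}$ and $\lambda=C_2\sqrt{sN}$ for a sufficiently large constant $C_2$, solve
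$$
\min_{\|X\|_\infty\le M}\ \sum_{\omega\in\text{box}}\{s\log(1+e^{X_\omega})-a_\omega X_\omega\}+\lambda\|X\|_*. \tag{2.1}
$$
Here $\|\cdot\|_\infty$ is the entrywise norm and $\|\cdot\|_*$ is the nuclear norm. Repeat with independent colorings until $\Omega$ is covered, and estimate each $\theta_\omega$ from the first box that contains $\omega$. This estimator does not use $r$.

Table 1 compares our rate with the closest earlier bounds.

**Table 1.** Orders of the mean squared error. The third row concerns tensor completion.

| Result | Bound | Rate | Restriction on $r$ |
|---|---|---|---|
| Zhu et al. (2026) | upper | $r\log n/d$ | none |
| Zhu et al. (2026) | lower | $r/d$ | $r^{\max\{2m-3,m\}}\lesssim d$, $r\lesssim n$ |
| Ghadermarzy et al. (2019) | upper | $d^{-1/2}$ | none |
| This paper | upper and lower | $\min\{r/d,\,d^{-1+1/m},\,1\}$ | none |

## 3 Statistical properties

We assume $n\ge(2m)^m$. Unless stated otherwise, $c$ and $C$ denote positive constants that depend only on $(p,q,c_0)$ and may change between occurrences. All proofs are in the Supplementary Material.

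**Theorem 1.** *Let $\Theta^*\in\Omega_\Theta(r)$ and $u\ge0$. Suppose that $\widehat\Theta\in\Omega_\Theta(r)$ satisfies $\Lambda(\widehat\Theta)\ge\Lambda(\Theta^*)-u$. For every $x>0$, with probability at least $1-e^{-x}$,*
$$
\mathcal L(\widehat\Theta,\Theta^*)\le C\Big\{R(r,d)+\frac{u+x}{nd}\Big\}.
$$
*In particular, the maximum likelihood estimator satisfies $\mathbb E\mathcal L\le CR(r,d)$.*

Theorem 1 needs no identifiability or conditioning of the embeddings. It gives consistency whenever $d\to\infty$, even if the parameters far outnumber the observed hyperedges. The proof applies to any subset of $\mathcal E_r(c_0)$, so it also covers undirected hypergraphs and signed diagonal cores.

The slack $u$ accommodates penalties. The oracle estimator of Zhu et al. (2026), with quadratic penalty weights $\lambda_1$ and $\lambda_2$, has $u\le4c_0^2n\phi(\lambda_1+\lambda_2)$. It therefore attains $R(r,d)$ when $\lambda_1,\lambda_2\lesssim\kappa(r)/n^m$.

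**Theorem 2.** *For all $r\ge1$ and $s\in(0,1]$,*
$$
\inf_{\check\Theta}\ \sup_{\Theta^*\in\Omega_\Theta(r)}\mathbb E\,\mathcal L(\check\Theta,\Theta^*)\ge cR(r,d),
$$
*where the infimum is over all estimators. Hence the minimax risk is of exact order $R(r,d)$.*

The rate $r/d$ is thus correct precisely when $r\lesssim d^{1/m}$. Beyond that point, further dimensions cost at most a constant factor. For ordinary directed networks the risk levels off at $d^{-1/2}$, while for $p=q=2$ it levels off at $d^{-3/4}$.

**Corollary 1.** *For every $r\le\bar r$ and $\Theta^*\in\Omega_\Theta(r)$, the adaptive estimator satisfies $\mathbb E\mathcal L\le CR(r,d)$.*

We next turn to communities. Suppose that $[n]$ has a partition into $K_{\rm ta}\ge2$ tail communities and another into $K_{\rm he}\ge2$ head communities. The center of a community is the mean of its embeddings. Let $\varsigma$ be the largest distance from an embedding to its center. Let $W^*$ be the community-level tensor built from the centers. Let $\Delta$ be the smallest root-mean-square difference between two of its tail slices or two of its head slices. We use the balance and cohesion conditions of Zhu et al. (2026).

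**Condition 1.** For some $C_0>0$, every tail community has at least $C_0n/K_{\rm ta}$ nodes, and every head community has at least $C_0n/K_{\rm he}$ nodes.

**Condition 2.** With $\Delta'=C_0^{(m-1)/2}\Delta>0$, we have $\varsigma\le\Delta'/(64mc_0^{m-1})$.

Extend the maximum likelihood estimator to $[n]^m$ through its embeddings. Define the distance between two nodes as the root-mean-square difference of their fitted tail slices. Call a node *central* if more than $\pi_0n$ nodes lie within distance $\tau$ of it. Join central nodes at distance at most $3\tau$, and take the connected components as the tail communities. Assign the remaining nodes arbitrarily, and treat the head side in the same way.

**Corollary 2.** *Suppose that Conditions 1 and 2 hold, that $\Delta'/16\le\tau\le\Delta'/8$, and that*
$$
\eta:=\frac{C\{R(r,d)+1/n\}}{\Delta'^2}\le\pi_0<\frac{C_0}{2\max\{K_{\rm ta},K_{\rm he}\}}
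$$
*for a sufficiently large $C$. With probability at least $1-e^{-n}$, the procedure finds both numbers of communities and misclassifies at most $\eta n$ nodes on each side.*

When $C_0$, $\Delta$ and the numbers of communities are fixed, a large constant degree therefore suffices to count the communities, in any dimension. The corollary does not assert exact recovery of the memberships.

Our last corollary concerns tensor completion. Each entry of $V^m$ is sampled independently with probability $s$. A sampled entry returns an independent response $y_\omega\in[-M,M]$ with mean $\theta^*_\omega$.

**Corollary 3.** *For $1\le r\le\infty$, the minimax value of $(n+1)^{-m}\mathbb E\|\check\Theta-\Theta^*\|_F^2$ over $\mathcal E_r(c_0)$ is of exact order $R(r,d)$. It is attained by any element of $\mathcal E_r(c_0)$ whose residual sum of squares is within $1$ of the infimum over that class.*

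Mean squared error $\varepsilon$ over a max-quasinorm ball of fixed radius thus needs a number of observations of order $n\varepsilon^{-m/(m-1)}$, as long as this is at most the number of entries. The bound of Ghadermarzy et al. (2019) asks for order $n\varepsilon^{-2}$.

## 4 Computational limits

No efficient algorithm is known for the maximum likelihood estimator. We first record what the convex estimator achieves.

**Theorem 3.** *The convex estimator runs in expected polynomial time. For every $r$ and every $\Theta^*\in\Omega_\Theta(r)$, it satisfies*
$$
\mathbb E\mathcal L\le CR\big(r,\ sn^{\lfloor m/2\rfloor}\big).
$$

To assess this rate, we use the low-degree framework of Schramm and Wein (2022). An estimator has degree $D$ if each of its entries is a polynomial of degree at most $D$ in $(a_\omega)_{\omega\in\Omega}$. Polynomials of polylogarithmic degree are a standard proxy for efficient algorithms. A lower bound for them is evidence of hardness, and is not a proof of hardness for all algorithms.

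**Theorem 4.** *For all $r\ge1$, $s\in(0,1]$ and $1\le D\le n$, every estimator $\check\Theta$ of degree $D$ satisfies*
$$
\sup_{\Theta^*\in\Omega_\Theta(r)}\mathbb E\,\mathcal L(\check\Theta,\Theta^*)\ge cR(r,d_D),\qquad d_D=d\,(D/n)^{m/2-1}.
$$

At $D=n$ this is the minimax rate. At $D=1$ we have $d_1=sn^{m/2}$. For even $m$, the bound thus matches Theorem 3 up to a constant when $D$ is bounded, and up to a polylogarithmic factor when $D$ is polylogarithmic.

For every $m\ge3$ and $d\ge1$, the ratio $R(r,d_D)/R(r,d)$ is at least $\min\{d,(n/D)^{m/2-1}\}^{1-1/m}$. The gap therefore persists in dense hypergraphs. For example, take $p=q=2$, $s=1$ and $r\ge n^{3/4}$. The minimax risk is of order $n^{-9/4}$, whereas the convex estimator and the bounded-degree lower bound both give $n^{-3/2}$.

The scale $(n/D)^{m/2-1}$ is familiar from random constraint satisfaction and tensor PCA (Raghavendra, Rao and Schramm, 2017; Wein, El Alaoui and Moore, 2019). Our proof follows the dual-certificate approach of Sohn and Wein (2025); see Fu and Sohn (2026) for low-degree estimation thresholds in planted hypergraphs and tensor PCA. The certificate used here is the Möbius transform of a linear-span indicator. It handles the logistic link, all hyperedge sizes, and all degrees up to $n$ together.

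## 5 Discussion

With bounded embeddings, the dimension of a hypergraph embedding model matters only up to $d^{1/m}$. A generous choice of $r$ cannot make the constrained likelihood inconsistent as $d\to\infty$. The low-degree bound indicates that for $m\ge3$ computation is the more serious obstacle.

Three questions remain open. For odd $m$, the effective degrees in Theorems 3 and 4 differ by a factor $\sqrt n$ at $D=1$. We have no algorithm that matches Theorem 4 at intermediate degrees. Finally, we have not found the sharp dependence on $c_0$ when it grows with $n$.

## Supplementary Material

### A.1 Proof of Proposition 1

The multilinear Grothendieck inequality (Tonge, 1978; Blei, 1979) gives a constant $\Gamma=\Gamma(m)\ge1$ with the following property. For every real array $t$ and all vectors $z^a_i$ of Euclidean norm at most one, in any dimension,
$$
\Big|\sum_{i_1,\dots,i_m}t_{i_1\dots i_m}\sum_l\prod_{a=1}^mz^a_{i_al}\Big|
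\le\Gamma\max_{\epsilon^a_i=\pm1}\Big|\sum_{i_1,\dots,i_m}t_{i_1\dots i_m}\prod_{a=1}^m\epsilon^a_{i_a}\Big| .
$$
The set of rank-one sign tensors is symmetric. By the separation theorem, every element of $\mathcal E_\infty(1)$ therefore equals $\Gamma\,\mathbb E(\epsilon^1\otimes\dots\otimes\epsilon^m)$ for some random sign vectors.

Let $x^1,\dots,x^m$ be factor matrices of $\Theta$, and give column $l$ the weight
$$
w_l=\frac1{m(n+1)c^2}\sum_{a=1}^m\|x^a_{\cdot l}\|^2,\qquad\text{so that }\sum_lw_l\le1. \tag{A.1}
$$
Keep every column with $w_l\ge1/k$. Pack the others greedily into groups $G$ of total weight $w_G<2/k$, so that all groups but one have weight at least $1/k$. There are at most $k+1$ kept columns and groups in total.

For a group $G$, put $\rho^a_{iG}=\{\sum_{l\in G}(x^a_{il})^2\}^{1/2}$. The part of $\Theta$ that comes from $G$ is the entrywise product of $\rho^1_{\cdot G}\otimes\dots\otimes\rho^m_{\cdot G}$ and an element of $\mathcal E_\infty(1)$. It is thus the mean of a rank-one tensor with factor entries $\Gamma^{1/m}\rho^a_{iG}\epsilon^a_{iG}$, for suitable random signs. Replace each group by this single column, independently across groups, and call the result $\widetilde\Theta$.

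Then $\mathbb E\widetilde\Theta=\Theta$, and each row norm grows by a factor of at most $\Gamma^{1/m}$. Independence and the arithmetic-geometric mean inequality give
$$
\mathbb E\|\widetilde\Theta-\Theta\|_F^2\le\Gamma^2\sum_G\prod_a\|\rho^a_{\cdot G}\|^2\le\Gamma^2\sum_G\{(n+1)c^2w_G\}^m .
$$
Finally, $\sum_Gw_G^m\le(2/k)^{m-1}$. ∎

### A.2 A uniform deviation bound

Below, $\epsilon$ denotes a vector of independent uniform signs.

**Lemma 1.** *Let $\mathcal C$ be the image of a polynomial map of degree at most $m$ from $\mathbb R^P$ to a Euclidean space. Put $W=\sup_{f\in\mathcal C\setminus\{0\}}|\langle\epsilon,f\rangle|/\|f\|$, with $W=0$ if the set is empty. Then $\mathbb E\exp(W^2/C)\le e^{CP}$, where $C$ depends only on $m$.*

*Proof.* By Warren's bound on sign patterns, the half-spaces $\{g:\langle g,f\rangle>0\}$, $f\in\mathcal C$, have VC dimension $v\le2P\log_2(8em)$ (Goldberg and Jerrum, 1995). Take unit vectors $f$ and $f'$. Under the standard Gaussian measure, their half-spaces differ on a set of measure $\angle(f,f')/\pi\ge\|f-f'\|/\pi$.

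By Haussler (1995), a class of VC dimension $v$ contains at most $e(v+1)(2e/\delta)^v$ sets whose pairwise symmetric differences have probability at least $\delta$. Hence the normalized elements of $\mathcal C$ have metric entropy at most $CP\log(C/\delta)$ at each scale $\delta\le2$. The tail form of Dudley's inequality (Vershynin, 2018, Theorem 8.1.6) gives $\Pr\{W>C(\sqrt P+x)\}\le2e^{-x^2}$. Integration proves the lemma. ∎

We also use the contraction principle in the following form. Let $\mathcal F$ be bounded, let $Q$ be a bounded function on $\mathcal F$, and let the $\psi_\omega$ be $L$-Lipschitz with $\psi_\omega(0)=0$. For $\mu>0$,
$$
\mathbb E\exp\Big[\mu\sup_{f\in\mathcal F}\Big\{\sum_\omega\epsilon_\omega\psi_\omega(f_\omega)-Q(f)\Big\}\Big]
\le\mathbb E\exp\Big[\mu\sup_{f\in\mathcal F}\Big\{L\sum_\omega\epsilon_\omega f_\omega-Q(f)\Big\}\Big]. \tag{A.2}
$$
This follows by iterating the one-coordinate inequality in the proof of Theorem 4.12 of Ledoux and Talagrand (1991). The use of a quadratic offset follows Liang, Rakhlin and Sridharan (2015).

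**Lemma 2.** *Let $d\ge1$, $1\le r\le\infty$ and $c_1,\gamma>0$. Let $\omega$ range over any subset of $V^m$. Suppose that the $\xi_\omega$ are independent and centered, with $|\xi_\omega|\le1$ and $\mathbb E|\xi_\omega|\le2s$. Suppose that the $\psi_\omega$ are $1$-Lipschitz with $\psi_\omega(0)=0$. With probability at least $1-e^{-x}$,*
$$
Y:=\sup_{f\in\mathcal E_r(c_1)}\sum_\omega\{\xi_\omega\psi_\omega(f_\omega)-\gamma sf_\omega^2\}\le C\{n\kappa(r)+x\},
$$
*where $C$ depends only on $(m,c_1,\gamma)$.*

*Proof. Step 1: reduction to a linear process.* Independently for each $\omega$, replace $\xi_\omega$ by its sign with probability $|\xi_\omega|$, and by zero otherwise. The new variable has conditional mean $\xi_\omega$. It is centered and takes values in $\{-1,0,1\}$. It is therefore distributed as $\epsilon_\omega b_\omega$, where $b_\omega$ is an independent Bernoulli variable with mean at most $2s$. Jensen's inequality, followed by (A.2) given $b$, yields $\mathbb Ee^{\mu Y}\le\mathbb Ee^{\mu Z_r(c_1)}$ for all $\mu>0$, where
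$$
Z_r(c_1)=\sup_{f\in\mathcal E_r(c_1)}\sum_\omega(\epsilon_\omega b_\omega f_\omega-\gamma sf_\omega^2).
$$

*Step 2: finite dimension.* We show that, for finite $k$ and fixed $c_2$,
$$
\mathbb E\exp\{\mu Z_k(c_2)\}\le e^{Cnk}, \tag{A.3}
$$
where $\mu>0$ and $C$ depend only on $(m,c_2,\gamma)$. The entries of $f\in\mathcal E_k(c_2)$ are bounded by $B=c_2^m$. Lemma 1 applies, with $P=m(n+1)k$, to the restriction of this class to any set $S$ of coordinates. Write $W_S$ for the resulting supremum.

Since $6s\ge3\mathbb Eb_\omega$, we have $Z_k(c_2)\le Z'+\gamma Z''/6$, where
$$
Z'=\sup_f\sum_\omega b_\omega\Big(\epsilon_\omega f_\omega-\frac\gamma6f_\omega^2\Big),\qquad
Z''=\sup_f\sum_\omega(b_\omega-3\mathbb Eb_\omega)f_\omega^2 .
$$
With $S=\{\omega:b_\omega=1\}$,
$$Z'\le\sup_{y\ge0}(W_Sy-\gamma y^2/6)=3W_S^2/(2\gamma).$$

For $Z''$, let $b'$ be an independent copy of $b$, and note that $b_\omega-3b'_\omega\le2(b_\omega-b'_\omega)-|b_\omega-b'_\omega|$. Given $S'=\{\omega:b_\omega\ne b'_\omega\}$, the differences on $S'$ are independent uniform signs. The map $y\mapsto2y^2$ is $4B$-Lipschitz on $[-B,B]$. Jensen's inequality and (A.2) therefore give
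$$
\mathbb Ee^{\mu Z''}\le\mathbb E\exp\Big\{\mu\sup_f\sum_{\omega\in S'}(4B\epsilon_\omega f_\omega-f_\omega^2)\Big\}\le\mathbb E\exp(4\mu B^2W_{S'}^2).
$$
Apply Lemma 1 conditionally on $S$ and on $S'$. The Cauchy–Schwarz inequality then proves (A.3).

*Step 3: arbitrary dimension.* Let $k=\lceil d^{1/m}\rceil$. For $f\in\mathcal E_\infty(c_1)$, take $\widetilde f$ from Proposition 1, and let $\widetilde{\mathbb E}$ average over $\widetilde f$ alone. Because $\widetilde f$ is unbiased,
$$
\sum_\omega(\epsilon_\omega b_\omega f_\omega-\gamma sf_\omega^2)
=\widetilde{\mathbb E}\sum_\omega(\epsilon_\omega b_\omega\widetilde f_\omega-\gamma s\widetilde f_\omega^2)+\gamma s\,\widetilde{\mathbb E}\sum_\omega(\widetilde f_\omega-f_\omega)^2 .
$$
The last term is at most $Csn^mk^{1-m}=Cndk^{1-m}\le Cnk$. Thus, for every realization of $(\epsilon,b)$,
$$
Z_\infty(c_1)\le Z_{k+1}(\Gamma^{1/m}c_1)+Cnk .
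$$
Use (A.3) directly if $r\le d^{1/m}$, and through this inequality otherwise. In both cases $\mathbb Ee^{\mu Y}\le e^{Cn\kappa(r)}$. Markov's inequality completes the proof. ∎

### A.3 Proofs of Theorem 1 and Corollary 1

If $d<1$, then $R(r,d)=1$, and both claims hold because the loss is bounded. Assume $d\ge1$.

The Bernoulli divergence $\mathrm{KL}(\varrho^*\|\varrho)$ lies between $(\varrho-\varrho^*)^2/(2\max\{\varrho,\varrho^*\})$ and $(\varrho-\varrho^*)^2/\{\varrho(1-\varrho)\}$. Put $\gamma=\sigma'(M)^2/4$. For $|\theta|,|\theta^*|\le M$ it follows that
$$
2\gamma s(\theta-\theta^*)^2\le\mathrm{KL}\{s\sigma(\theta^*)\,\|\,s\sigma(\theta)\}\le Cs(\theta-\theta^*)^2. \tag{A.4}
$$
Let $H(\theta)=\log[s\sigma(\theta)/\{1-s\sigma(\theta)\}]$. Its derivative $(1-\sigma)/(1-s\sigma)$ lies in $(0,1]$. Set $\psi_\omega(y)=H(\theta^*_\omega+y)-H(\theta^*_\omega)$ and $\xi_\omega=a_\omega-\varrho^*_\omega$. These satisfy the assumptions of Lemma 2. For $f=\Theta-\Theta^*$,
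$$
\Lambda(\Theta)-\Lambda(\Theta^*)=\sum_\omega\xi_\omega\psi_\omega(f_\omega)-\sum_\omega\mathrm{KL}(\varrho^*_\omega\|\varrho_\omega).
$$
By (A.4),
$$
\gamma s\|f\|_\Omega^2\le\Lambda(\Theta^*)-\Lambda(\Theta)+\sum_\omega\{\xi_\omega\psi_\omega(f_\omega)-\gamma sf_\omega^2\}. \tag{A.5}
$$
If $\Theta\in\Omega_\Theta(r')$, then $f\in\mathcal E_{r+r'}(\sqrt2c_0)$, as is seen by concatenating the factors and changing one sign. Theorem 1 follows from Lemma 2 with $r'=r$, because $s\phi\asymp nd$. Integrating over $x$ gives the bound in expectation.

For Corollary 1, apply Lemma 2 with dimension $r+r'$ and deviation $x+r'$ for each $r'<d^{1/m}$. Apply it once more with dimension $\infty$ and deviation $x+1$. The failure probabilities sum to at most $e^{-x}$. Outside these events, (A.5) gives, for the selected dimension $\widehat r$,
$$
\gamma s\|f\|_\Omega^2\le C_1n\{\kappa(r)-\kappa(\widehat r)\}+C\{n\kappa(r)+n\kappa(\widehat r)+x\},
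$$
where $C$ does not depend on $C_1$. Taking $C_1\ge C$ proves the corollary. ∎

### A.4 Proof of Theorem 2

Let $k=\max\{1,\min(r,\lfloor d^{1/m}\rfloor)\}$ and $\delta^2=c_*\min\{1,k^{m-1}/d\}$, where $c_*\le1/4$ is a small constant. Then $k\delta^2\le c_*$ and $k\le n^{1-1/m}$.

Choose a set $I$ of $\lfloor n/2\rfloor$ nodes. Outside $I$, choose disjoint sets $U_1,\dots,U_k$ of size $\lfloor n/(2k)\rfloor\ge m$. For $z\in\{\pm1\}^{I\times[k]}$, define $\Theta^z$ by
$$
\beta_i=\zeta_i=e_l\quad(i\in U_l),\qquad \beta_i=\delta\sum_{l\le k}z_{il}e_l,\ \ \zeta_i=0\quad(i\in I),
$$
with zero embeddings for the other real nodes. Then $\Theta^z\in\Omega_\Theta(r)$.

Each of the first $k$ columns of $\beta$ and $\zeta$ has squared norm at most $3n/k$. Flipping $z_{il}$ changes only the $l$th rank-one term, by at most $2p\delta(3n/k)^{(m-1)/2}$ in Frobenius norm. By (A.4), the divergence between the two laws is at most $Cd\delta^2k^{1-m}\le Cc_*$. For small $c_*$, their total variation distance is at most $1/2$.

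Let $\Omega_{il}$ contain the hyperedges of size $m$ that have $i$ in the tail and all other nodes in $U_l$. These sets are disjoint, and each has at least $c(n/k)^{m-1}$ elements. On $\Omega_{il}$ we have $\theta^z_\omega=\delta z_{il}$. Assouad's lemma bounds the minimax risk below by
$$
c\,\phi^{-1}\,nk\,(n/k)^{m-1}\delta^2\ge c\,\delta^2k^{2-m}\ge cR(r,d).\qquad∎
$$

### A.5 Proofs of Corollaries 2 and 3

*Corollary 2.* We treat the tail side; the head side is the same. Let $\bar\Theta$ be obtained from $\Theta^*$ by replacing each embedding with its center. By telescoping, its entries differ from those of $\Theta^*$ by at most $mc_0^{m-1}\varsigma\le\tau/4$. Its slices agree within a community. By Condition 1, slices of different communities are at distance at least $\Delta'\ge8\tau$.

Tuples with a repeated node form a fraction at most $m^2/n$ of $[n]^m$. By Theorem 1 with $x=n$, the mean squared error on $[n]^m$ is thus at most $C\{R(r,d)+1/n\}$, with probability at least $1-e^{-n}$. Call a node *good* if its fitted slice is within $\tau/4$ of its true slice, and hence within $\tau/2$ of its slice of $\bar\Theta$. By Markov's inequality, at most $\eta n$ nodes are not good.

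Each community has more than $\pi_0n$ good nodes, so all good nodes are central. Each central node is within $\tau$ of a good node, and hence within $3\tau/2$ of a slice of $\bar\Theta$. Two central nodes near the same slice are joined. Two central nodes near different slices are at distance at least $5\tau$, and are not joined. The components therefore correspond to the communities, and all good nodes are classified correctly. ∎

*Corollary 3.* For the upper bound we may assume $d\ge1$. Let $o_\omega$ be the sampling indicators and $f=\widehat\Theta-\Theta^*$. Comparing residual sums of squares gives
$$
s\|f\|_F^2\le1+\sum_\omega(s-o_\omega)f_\omega^2+2\sum_\omega o_\omega(y_\omega-\theta^*_\omega)f_\omega .
$$
Apply Lemma 2 twice with $\gamma=1/(16M)$. For the first sum, take $\xi_\omega=s-o_\omega$ and $\psi_\omega(y)=\min(y^2,4M^2)/(4M)$. For the second, take $\xi_\omega=o_\omega(y_\omega-\theta^*_\omega)/(2M)$ and $\psi_\omega(y)=y$. With probability at least $1-2e^{-x}$, we obtain $s\|f\|_F^2/2\le C\{n\kappa(r)+x\}$.

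For the lower bound, use the family of Section A.4 in dimension $k$, with responses in $\{\pm M\}$. Every entry affected by a flip involves a node of $I$, and so has absolute value at most $1/2$. The divergence is therefore again at most $Cs\|\Theta^z-\Theta^{z'}\|_F^2$, and the rest of the argument is unchanged. ∎

### A.6 Proof of Theorem 3

Put $\bar d=sn^h\le sN$. We may assume that $\bar d$ exceeds a large constant, since the loss is bounded. Fix a nonempty box. Let $A$ and $X^*$ be its matrices of observations and true parameters. View $A$ as a random bipartite graph, padded with isolated vertices to have $2N$ vertices.

We use the following theorem of Le, Levina and Vershynin (2017). Consider a graph on $n'$ vertices with independent edges, and let $d'$ be $n'$ times the largest edge probability. With probability at least $1-1/n'$, the following holds for every set of at most $10n'/d'$ vertices. If the edges at these vertices are deleted and the remaining graph $A'$ has maximal degree $d''$, then $\|A'-\mathbb EA\|_{\rm op}\le C(\sqrt{d'}+\sqrt{d''})$.

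Here $n'=2N$ and $d'\le2sN$, so sets of size $10/s$ are allowed. Delete the edges at all vertices of degree above $6sN$. By Chernoff's bound, a given degree is at least $y$ with probability at most $2^{-y}$ when $y\ge6sN$. Hence the number $T$ of deleted edges satisfies $\mathbb ET\le CN$. By Markov's inequality, more than $10/s$ vertices are affected with probability at most $C/(sN)$. Thus $\|A'-\mathbb EA\|_{\rm op}\le\lambda/2$ outside an event of probability at most $C/(sN)\le CR(r,\bar d)$. On that exceptional event we use the boundedness of the loss.

Let $\widehat X$ solve (2.1) to objective accuracy $1$, and put $E=\widehat X-X^*$. By strong convexity on $[-M,M]$,
$$
cs\|E\|_F^2\le1+2MT+\frac\lambda2\|E\|_*+\lambda(\|X^*\|_*-\|X^*+E\|_*).
$$
We now follow the decomposition argument of Negahban and Wainwright (2011). Write $X^*=X_0+X_1$, where $X_0$ has rank at most $k$. Let $E_2$ be the projection of $E$ onto the orthogonal complements of both the row and the column space of $X_0$, and put $E_1=E-E_2$. Then $\|E_1\|_*\le\sqrt{2k}\|E\|_F$, and
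$$
\|X^*+E\|_*\ge\|X_0\|_*+\|E_2\|_*-\|E_1\|_*-\|X_1\|_* .
$$
It follows that
$$
cs\|E\|_F^2\le1+2MT+\tfrac32\lambda\sqrt{2k}\|E\|_F+2\lambda\|X_1\|_*,
$$
and hence $s\|E\|_F^2\le C(T+Nk+\lambda\|X_1\|_*)$.

One choice is $k=r$ and $X_1=0$. Another is to let $X_0$ collect the terms whose weight in (A.1) is at least $1/k$. In that case
$$
\|X_1\|_*\le\sum_{l:\,w_l<1/k}\{(n+1)c_0^2w_l\}^{m/2}\le Cn^{m/2}k^{1-m/2}.
$$
Since $N/(s\phi)\asymp1/\bar d$, the two choices give
$$
\phi^{-1}\mathbb E\|E\|_F^2\le C\min\{r/\bar d,\ \ k/\bar d+\bar d^{-1/2}k^{1-m/2}\}.
$$
With $k=\lceil\bar d^{1/m}\rceil$, this is at most $CR(r,\bar d)$.

Each $\omega$ lies in a random box with probability at least $m^{-m}$. The event that the first $j-1$ boxes miss $\omega$ is independent of the data and of the $j$th box. The total risk is therefore at most $\sum_{j\ge1}(1-m^{-m})^{j-1}CR(r,\bar d)\le CR(r,\bar d)$. The expected number of boxes is $O(\log n)$. Each box needs one convex program of polynomial size, solved to constant accuracy over a cube. ∎

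### A.7 Proof of Theorem 4

*Step 1: the prior.* Let $k=\max\{1,\min(r,\lfloor d_D^{1/m}\rfloor)\}$ and $t=c_*\min\{1,d_D^{-1/m}\}$, where $c_*\le1$ is a small constant. Then
$$
kt\le1,\qquad k\le n,\qquad t\sqrt{nD}\le c_*(D/s)^{1/m}. \tag{A.6}
$$
For $i\in[n]$ and $l\le k$, let $\beta_{il}$ and $\zeta_{il}$ be independent and uniform on $\{\pm\sqrt t\}$. Set the other coordinates to zero. Then $\Theta^*\in\Omega_\Theta(r)$.

Each column contains $2n$ sign variables. A hyperedge $\omega$ with $|\omega|\in[2,m]$ real nodes uses $|\omega|$ of them; let $\chi^l_\omega$ be their product in column $l$. We have
$$
\theta^*_\omega=\delta_\omega\sum_{l\le k}\chi^l_\omega,\qquad\delta_\omega=t^{|\omega|/2}r^{-(m-|\omega|)/2}\le t^{|\omega|/2}.
$$
Fix $\omega_0$ with $|\omega_0|=m$. We claim that every polynomial $f$ of degree at most $D$ satisfies
$$
\{\mathbb E(f\chi^l_{\omega_0})\}^2\le\tfrac14n^{-m/2}\,\mathbb Ef^2\qquad(l\le k). \tag{A.7}
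$$
Given (A.7), expanding the square and minimizing over $\mathbb Ef^2$ yields
$$
\mathbb E(f-\theta^*_{\omega_0})^2\ge kt^m-\tfrac14k^2t^mn^{-m/2}\ge\tfrac34kt^m\ge cR(r,d_D).
$$
Hyperedges of size $m$ form a fraction of $\Omega$ that is bounded away from zero, so the theorem follows.

*Step 2: a dual certificate.* It suffices to prove (A.7) conditionally on all columns other than $l$. Drop the superscript $l$. Since $\chi_\omega=\pm1$, we can write $\varrho^*_\omega=\alpha_\omega+b_\omega\chi_\omega$, with constants $\alpha_\omega$ and $0<b_\omega\le s\delta_\omega$. Also $v_\omega=\varrho^*_\omega(1-\varrho^*_\omega)\ge cs$.

For $F\subset\Omega$, put $\chi_F=\prod_{\omega\in F}\chi_\omega$. Let $I(F)=1$ if $\chi_{F'}=\chi_{\omega_0}$ identically for some $F'\subset F$, and let $I(F)=0$ otherwise. Define
$$
u_F=\sum_{F'\subset F}(-1)^{|F\setminus F'|}I(F'),\qquad
g=\chi_{\omega_0}\sum_{1\le|F|\le D}u_F\prod_{\omega\in F}\frac{b_\omega\chi_\omega(a_\omega-\varrho^*_\omega)}{v_\omega}.
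$$
Then $u_\varnothing=0$, $|u_F|\le2^{|F|}$, and $\sum_{F\subset G}u_F=I(G)$ by Möbius inversion.

The functions $f_G=\prod_{\omega\in G}(a_\omega-\alpha_\omega)/b_\omega$ with $|G|\le D$ span the polynomials of degree at most $D$. Given the signs, $f_G$ has mean $\chi_G$. Multiplying $f_G$ by the product indexed by $F$ in $g$ gives conditional mean $\chi_G$ if $F\subset G$, and zero otherwise. Hence
$$
\mathbb E(f_Gg)=I(G)\,\mathbb E(\chi_{\omega_0}\chi_G)=\mathbb E(\chi_{\omega_0}\chi_G)=\mathbb E(f_G\chi_{\omega_0}).
$$
The middle equality holds because $\mathbb E(\chi_{\omega_0}\chi_G)\ne0$ forces $I(G)=1$. By linearity and the Cauchy–Schwarz inequality, (A.7) follows once $\mathbb Eg^2\le n^{-m/2}/4$.

*Step 3: the norm of the certificate.* Given the signs, the terms of $g$ are orthogonal. Therefore
$$
\mathbb Eg^2\le\sum_{1\le|F|\le D,\ u_F\ne0}\ \prod_{\omega\in F}Cst^{|\omega|}. \tag{A.8}
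$$
Suppose that $u_F\neq0$. Every sign variable of $\omega_0$ must occur in $F$, since otherwise $I$ vanishes on all subsets of $F$. Every other variable that occurs in $F$ must occur at least twice. Indeed, if it occurred only in $\omega$, then $I(F')=I(F'\setminus\{\omega\})$ for all $F'\subset F$, which gives $u_F=0$.

Count the ordered lists of $\nu\le D$ hyperedges with these two properties. There are at most $(pq)^\nu$ choices of tail and head sizes. Fix one, with total sizes $j_1,\dots,j_\nu$, and put $J=\sum_ij_i\le m\nu$. At most $(J-m)/2$ variables lie outside $\omega_0$. Since $\nu\le n$, the number of ways to choose them is at most
$$
\sum_{y\le(J-m)/2}\binom{2n}y\le(n/\nu)^{(J-m)/2}(1+\nu/n)^{2n}\le e^{2\nu}(n/\nu)^{(J-m)/2}.
$$
The $J$ positions can then be filled in at most $(m\nu)^J$ ways. The number of lists is thus at most $C^\nu(\nu/n)^{m/2}(n\nu)^{J/2}$.

Divide by $\nu!\ge(\nu/e)^\nu$. The contribution of these sizes to (A.8) is at most
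$$
(\nu/n)^{m/2}\prod_{i=1}^\nu\frac{Cs(t\sqrt{n\nu})^{j_i}}{\nu}.
$$
Because $j_i\ge2$, each factor in the product is nondecreasing in $\nu$. By (A.6), it is at most $Cc_*^{j_i}(s/D)^{1-j_i/m}\le Cc_*^2$. The constants $C$ in this step do not depend on $c_*$. For small enough $c_*$ we conclude that
$$
\mathbb Eg^2\le n^{-m/2}\sum_{\nu\ge1}\nu^{m/2}(Cc_*^2)^\nu\le\tfrac14n^{-m/2}.\qquad∎
$$
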